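# A Short Proof of the Trade-off between Gradient Explosion and Representation Shrinkage

Claude

*Autonomous unpublished manuscript*

## Abstract

A deep, infinitely wide network with layer normalization and nonlinear activations must either have a large Jacobian or squeeze its inputs into a narrow cone. We give a short proof of the known quantitative form of this statement, with the same constant and the same hypotheses. The proof follows a single ratio of correlations through the network, and the geometric sum formula shows that every layer contracts it. The argument applies unchanged to residual networks. It also improves the bound on the infinite-width slope from linear to exponential in the depth.

## 1 Introduction

Two things can go wrong when a signal passes through many random layers. Nearby inputs may be pulled apart, so that gradients explode, or distant inputs may be pushed together, so that the network can hardly distinguish them. The paper *Gradient Explosion and Representation Shrinkage in Infinite Networks*, cited below as GERS, proves that a deep nonlinear fully-connected network cannot avoid both. Its Theorem 1 holds at every depth and allows a different activation and different variances in each layer.

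The proof in GERS crops each layer's correlation map to a subinterval, rescales it, and measures its curvature by a new functional, the excess convexity. Five properties of this functional are needed. Two of them take real work: superadditivity under composition, and a lower bound for cropped power series. Remark 3 of GERS suggests applying the chain rule to the cropped maps instead. As that remark explains, the shortcut sees only the slope at correlation 1, whereas the rigorous form of the theorem concerns inputs at a prescribed positive distance.

We show that one elementary inequality gives the whole theorem.

### 1.1 Related work

**Signal propagation:** The correlation recursion comes from Poole et al. (2016) and Schoenholz et al. (2017), and its Hermite form from Daniely et al. (2016). Philipp et al. (2017) describe a collapsing domain problem in architectures that avoid exploding gradients. Martens et al. (2021) study degenerate correlation maps and how to prevent them.

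**Contraction of correlations:** For a fixed centred activation, Agarwal et al. (2020) and Joudaki et al. (2023) prove that correlations decay exponentially, at a rate set by the nonlinear Hermite coefficients. The closest precedent for our lemma is the contraction of the odds $|\rho|/(1-|\rho|)$ in that setting. See Theorem 1(1) of Joudaki & Hofmann (2024), who credit this case to Joudaki et al. (2023). Our ratio measures the same odds from a moving base point, so it needs neither centring nor identical layers.

**Branching processes:** Correlation maps are probability generating functions (Liang & Tran-Bach, 2020). The function $Q$ in our lemma is the classical generating function of tail probabilities (Feller, 1968, Chapter XI). Controlling a composition of generating functions by one-step estimates is standard for branching processes in varying environments (Agresti, 1975; Kersting, 2017).

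### 1.2 Contribution

We prove Theorem 1 of GERS in the precise form given in its Section A.1.1, including the constant $1/8$ and the admissible distance between inputs. Lemma 1, whose proof takes three displayed lines, replaces the cropping and the entire theory of excess convexity. The residual variant needs no further estimate. We also obtain a multiplicative bound, a possibility raised in Section 5.1 of GERS.

Three simple ideas are kept from GERS, and are reproved where they are used: following a pair of orthogonal inputs, comparing their correlation with $\rho_{\max}$, and finishing with the mean value inequality.

## 2 Set-up

### 2.1 Notation

On $\mathbb R^N$ we use $\langle v,w\rangle=\frac1N\sum_i v_iw_i$ and $|v|=\langle v,v\rangle^{1/2}$. The induced operator norm of a Jacobian is

$$\Big\|\frac{\partial f}{\partial x}(x)\Big\|_{op}=\limsup_{x'\to x}\frac{|f(x')-f(x)|}{|x'-x|}.$$

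Where $f$ is not differentiable, the right side serves as the definition.

Let $\|\cdot\|_{\mathcal N}$ be the $L^2$ norm for the standard Gaussian measure. An activation is a non-constant element $\phi=\sum_k\hat\phi_kh_k$ of this $L^2$ space, where $h_k$ are the orthonormal Hermite polynomials. Its linearization is $\overline\phi=\hat\phi_0+\hat\phi_1h_1$. Since $h_k'=\sqrt k\,h_{k-1}$,

$$\|\phi-\overline\phi\|_{\mathcal N}^2=\sum_{k\ge2}\hat\phi_k^2,\qquad \|\phi'\|_{\mathcal N}^2=\sum_{k\ge1}k\hat\phi_k^2. \tag{2.1}$$

The second sum may diverge. A fraction with infinite denominator is read as $0$.

A *generating function* will mean a non-constant series $P(\rho)=\sum_{k\ge0}p_k\rho^k$ with $p_k\ge0$ and $\sum_kp_k=1$. Such series are closed under composition and map $[0,1)$ increasingly into itself. We put

$$\delta(P)=\frac{\sum_{k\ge2}p_k}{\sum_{k\ge1}kp_k}.$$

### 2.2 Set-up

The network is that of GERS. It has input $z^{(0)}=x$, widths $N_l$, and layers

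$$y^{(l)}=\frac{1}{\sqrt{N_{l-1}}}W^{(l)}\phi_l\big(z^{(l-1)}\big)+b^{(l)},\qquad z^{(l)}=\frac{y^{(l)}}{|y^{(l)}|},\qquad 1\le l\le L. \tag{2.2}$$

Here $\phi_1$ is the identity, and a zero vector is normalized to zero. Weights and biases are independent and centred, with variances $\sigma_{(l),w}^2>0$ and $\sigma_{(l),b}^2\ge0$.

The theorem is about the mean field limit. In this limit, for fixed inputs with $|x_\alpha|=|x_\beta|=1$,

$$\big\langle z^{(l)}(x_\alpha),z^{(l)}(x_\beta)\big\rangle\longrightarrow F_l\big(\langle x_\alpha,x_\beta\rangle\big)\qquad\text{as }N_1,\dots,N_L\to\infty, \tag{2.3}$$

where $F_0$ is the identity, $F_l=P_l\circ F_{l-1}$, and

$$P_l(\rho)=\frac{\sigma_{(l),b}^2+\sigma_{(l),w}^2\sum_k\hat\phi_{l,k}^2\,\rho^k}{\sigma_{(l),b}^2+\sigma_{(l),w}^2\|\phi_l\|_{\mathcal N}^2}. \tag{2.4}$$

This standard limit is also the starting point of GERS. That paper appeals to Hanin (2021) for convergence in probability, and to Daniely et al. (2016) for almost sure convergence with ReLU or sigmoidal activations. Our proof uses nothing else about the distribution of the parameters. For completeness, Appendix B verifies (2.3) for Gaussian parameters.

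As in the proof in GERS, the infinite-width maximal correlation is

$$\rho_{\max}=\max_{1\le l\le L}\ \min_{-1\le\rho\le1}F_l(\rho).$$

It is close to 1 when, in some layer, all inputs have nearly parallel representations.

## 3 Main result

Write

$$S=\sum_{l=1}^L\frac{\|\phi_l-\overline\phi_l\|_{\mathcal N}^2}{\|\phi_l'\|_{\mathcal N}^2},\qquad u=\frac{1-\rho_{\max}}2,\qquad E=\frac{uS}2 .$$

**Theorem 1** (GERS, Theorem 1 and Section A.1.1)**.** *In the mean field limit, the network (2.2) satisfies*

$$\Big\|\frac{\partial z^{(L)}}{\partial z^{(0)}}\Big\|_{op}^2\ \ge\ \frac{(1-\rho_{\max})^2}{8}\sum_{l=1}^L\frac{\|\phi_l-\overline\phi_l\|_{\mathcal N}^2}{\|\phi_l'\|_{\mathcal N}^2}. \tag{3.1}$$

*Precisely, fix any inputs with $|x_\alpha|=|x_\beta|=1$ and $\frac{1+E}{2+E}\le\langle x_\alpha,x_\beta\rangle<1$. If (2.3) holds in probability, then with probability tending to 1 the segment joining them contains a point at which (3.1) holds. If (2.3) holds almost surely, then almost surely there is such a point for all sufficiently large widths.*

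Thus a network with many substantially nonlinear layers has a large Jacobian or has $\rho_{\max}$ close to 1. The complete proof is in Appendix A.1. Here is the idea.

*Sketch of proof.* Send two pairs of inputs through the network: an orthogonal pair, with correlations $r_l=F_l(0)$, and a close pair, with correlations $s_l=F_l(1-\tau)$. The ratio

$$R_l=\frac{s_l-r_l}{1-s_l}$$

starts below $1/\tau$, and layer $l$ multiplies it by at most $1-u\,\delta(P_l)$. When it is small, the close pair is almost as far apart as the orthogonal pair. Quantitatively,

$$\frac{1-F_L(1-\tau)}{\tau}\ \ge\ \frac{u}{\tau+e^{-uS}}\qquad(0<\tau\le1). \tag{3.2}$$

The left side is the limiting squared difference quotient of the network, so the mean value inequality applies. $\square$

**Remark 1.** Letting $\tau\to0$ in (3.2) gives

$$F_L'(1)\ge u\,e^{uS}, \tag{3.3}$$

whereas the right side of (3.1) is $u^2S/2$. This proves and strengthens the kernel formulation in Remark 4 of GERS. For Gaussian parameters and activations with square-integrable derivatives, Appendix B transfers (3.3) to the Jacobian at any prescribed input.

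The residual network of GERS has blocks

$$Y^{(l)}=U^{(l)}z^{(l-1)},\qquad y^{(l)}=z^{(l-1)}+\frac1{\sqrt{m_l}}V^{(l)}\phi_l\Big(\frac{Y^{(l)}}{|Y^{(l)}|}\Big),\qquad z^{(l)}=\frac{y^{(l)}}{|y^{(l)}|}.$$

The matrices $U^{(l)}\in\mathbb R^{m_l\times n}$ and $V^{(l)}\in\mathbb R^{n\times m_l}$ have independent centred entries of variances $1$ and $\sigma_{(l)}^2$. The mean field limit $n,m_l\to\infty$ is (2.3) with

$$P_l(\rho)=\frac{\rho+\sigma_{(l)}^2\sum_k\hat\phi_{l,k}^2\,\rho^k}{1+\sigma_{(l)}^2\|\phi_l\|_{\mathcal N}^2}. \tag{3.4}$$

**Theorem 2** (GERS, Theorem 2)**.** *Theorem 1 holds for the residual network with the sum $S$ replaced throughout by*

$$\sum_{l=1}^L\frac{\sigma_{(l)}^2\|\phi_l-\overline\phi_l\|_{\mathcal N}^2}{1+\sigma_{(l)}^2\|\phi_l'\|_{\mathcal N}^2}.$$

The bounds (3.2) and (3.3) also hold with this replacement.

## 4 Discussion

Suppose we require $F_L'(1)\le G$ and $\rho_{\max}\le1-2\varepsilon$. The additive bound limits the total nonlinearity to $S\le2G/\varepsilon^2$. The bound (3.3) limits it to $S\le\varepsilon^{-1}\log(G/\varepsilon)$. Tolerating larger gradients therefore buys only logarithmically more nonlinear layers.

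The form of (3.3) is optimal up to constants. Fix $0<c\le1$ and take

$$P_1(\rho)=1-c+c\rho,\qquad P_l(\rho)=\tfrac12\big(1-c+c\rho+\rho^2\big)\quad(l\ge2).$$

These maps come from a suitable first-layer bias followed by quadratic activations. Then $F_l(0)=1-c$ for every $l\ge1$, so $c\le2u$. Also $S=(L-1)/(2+c)$. Hence

$$F_L'(1)=c\,(1+c/2)^{L-1}\le c\,e^{3cS/2}\le2u\,e^{3uS}.$$

We have not determined the best constants. Like GERS, we take the widths to infinity at fixed depth.

## References

- GERS. *Gradient Explosion and Representation Shrinkage in Infinite Networks.* Manuscript.
- N. Agarwal, P. Awasthi, S. Kale. A deep conditioning treatment of neural networks. arXiv:2002.01523, 2020.
- A. Agresti. On the extinction times of varying and random environment branching processes. *Journal of Applied Probability* 12, 1975.
- A. Daniely, R. Frostig, Y. Singer. Toward deeper understanding of neural networks: the power of initialization and a dual view on expressivity. NeurIPS, 2016.
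- W. Feller. *An Introduction to Probability Theory and Its Applications*, Vol. I, 3rd ed. Wiley, 1968.
- B. Hanin. Random neural networks in the infinite width limit as Gaussian processes. arXiv:2107.01562, 2021.
- A. Joudaki, H. Daneshmand, F. Bach. On the impact of activation and normalization in obtaining isometric embeddings at initialization. arXiv:2305.18399, 2023.
- A. Joudaki, T. Hofmann. Emergence of globally attracting fixed points in deep neural networks with nonlinear activations. arXiv:2410.20107, 2024.
- G. Kersting. A unifying approach to branching processes in varying environment. arXiv:1703.01960, 2017.
- T. Liang, H. Tran-Bach. Mehler's formula, branching process, and compositional kernels of deep neural networks. arXiv:2004.04767, 2020.
- J. Martens et al. Rapid training of deep neural networks without skip connections or normalization layers using Deep Kernel Shaping. arXiv:2110.01765, 2021.
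- R. O'Donnell. *Analysis of Boolean Functions.* Cambridge University Press, 2014.
- G. Philipp, D. Song, J. G. Carbonell. The exploding gradient problem demystified. arXiv:1712.05577, 2017.
- B. Poole, S. Lahiri, M. Raghu, J. Sohl-Dickstein, S. Ganguli. Exponential expressivity in deep neural networks through transient chaos. arXiv:1606.05340, 2016.
- S. Schoenholz, J. Gilmer, S. Ganguli, J. Sohl-Dickstein. Deep information propagation. ICLR, 2017.

## A Proof details

### A.1 Proof of Theorem 1

**Lemma 1.** *For a generating function $P$ and $0\le r\le s<1$,*

$$\frac{P(s)-P(r)}{1-P(s)}\ \le\ \big(1-(1-r)\,\delta(P)\big)\,\frac{s-r}{1-s}.$$

*Proof.* By the geometric sum formula,

$$Q(\rho):=\frac{1-P(\rho)}{1-\rho}=\sum_{k\ge1}p_k\,(1+\rho+\dots+\rho^{k-1}).$$

In particular $0<Q(s)\le\sum_kkp_k$. Every term of $Q(s)-Q(r)$ is non-negative, and keeping only the linear ones gives

$$Q(s)-Q(r)\ \ge\ (s-r)\sum_{k\ge2}p_k\ \ge\ (s-r)\,\delta(P)\,Q(s).$$

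Therefore

$$\frac{1-P(r)}{1-P(s)}=\frac{1-r}{1-s}\cdot\frac{Q(r)}{Q(s)}\ \le\ \frac{1-r}{1-s}-(1-r)\,\delta(P)\,\frac{s-r}{1-s}.$$

Subtract 1 from both sides. $\square$

*Proof of Theorem 1.* Each $P_l$ is a generating function, and (2.1) and (2.4) give $\sum_l\delta(P_l)=S$. For $0<\tau\le1$ put $r_l=F_l(0)$ and $s_l=F_l(1-\tau)$, so that $0\le r_l\le s_l<1$.

*The orthogonal pair stays apart.* The series $F_l$ has constant term $r_l$, and its other coefficients are non-negative with sum $1-r_l$. So $F_l\ge2r_l-1$ on $[-1,1]$, which gives $\rho_{\max}\ge2r_l-1$. In other words,

$$1-r_l\ge u\qquad(0\le l\le L),$$

the case $l=0$ being just $\rho_{\max}\ge-1$. Also $u>0$, because $\rho_{\max}\le\max_lr_l<1$.

*The ratio contracts.* Let $R_l=(s_l-r_l)/(1-s_l)$. Then $R_0\le1/\tau$, and Lemma 1 gives $R_l\le e^{-u\delta(P_l)}R_{l-1}$. Hence $\tau R_L\le e^{-uS}$, and

$$\frac{1-s_L}{\tau}=\frac{1-r_L}{\tau+\tau R_L}\ \ge\ \frac{u}{\tau+e^{-uS}}.$$

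This is (3.2).

*Conclusion.* Take $\tau=1-\langle x_\alpha,x_\beta\rangle\le\frac1{2+E}$. Since $e^{uS}=e^{2E}>E(2+E)/2$,

$$E\,(\tau+e^{-uS})<\frac E{2+E}+\frac2{2+E}=1.$$

So by (2.3) and (3.2),

$$\frac{|z^{(L)}(x_\alpha)-z^{(L)}(x_\beta)|^2}{|x_\alpha-x_\beta|^2}\ \longrightarrow\ \frac{1-s_L}{\tau}\ >\ uE=\frac{(1-\rho_{\max})^2}{8}\,S.$$

The inequality is strict. Thus the quotient on the left exceeds $uE$ with probability tending to 1, or almost surely for all large widths, according to the mode of convergence in (2.3). Whenever it does, the mean value inequality[^1] gives a point of the segment at which (3.1) holds. $\square$

[^1]: With the convention of Section 2.1 this needs no smoothness. If a segment is split in two, the triangle inequality shows that one part has difference quotient at least that of the whole. Bisect repeatedly, keeping such a half, and let $x_\gamma$ be the common point of the nested segments. Splitting each of them at $x_\gamma$ gives points $x'\to x_\gamma$ whose difference quotient with $x_\gamma$ is at least the original one.

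### A.2 Proof of Theorem 2

The maps (3.4) are generating functions, and by (2.1)

$$\delta(P_l)=\frac{\sigma_{(l)}^2\|\phi_l-\overline\phi_l\|_{\mathcal N}^2}{1+\sigma_{(l)}^2\|\phi_l'\|_{\mathcal N}^2}.$$

Section A.1 used only that the $P_l$ are generating functions with $\sum_l\delta(P_l)=S$, so it applies word for word. $\square$

## B The mean field limit for Gaussian parameters

This appendix is background and is independent of Appendix A. It checks the standard limit (2.3), which GERS takes from the literature, in the presence of layer normalization. It also identifies the derivative at a fixed input. The method is the usual conditioning on earlier layers, as in Hanin (2021). Limits are in probability unless stated otherwise.

**Proposition 1.** *Let the weights and biases in (2.2) be Gaussian.*

*(a) The limit (2.3) holds in probability. For Lipschitz activations it holds almost surely along any sequence of networks whose smallest width strictly increases.*

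*(b) Suppose each $\phi_l$ is locally absolutely continuous with $\|\phi_l'\|_{\mathcal N}<\infty$. Fix $x,v$ with $|x|=|v|=1$ and $\langle x,v\rangle=0$. Then $z^{(L)}$ is differentiable at $x$ with probability tending to 1, and*

$$\Big|\frac{\partial z^{(L)}}{\partial z^{(0)}}(x)\,v\Big|^2\longrightarrow F_L'(1).$$

By (3.3) we have $F_L'(1)>uE$. So in case (b), inequality (3.1) holds at the prescribed point $x$ with probability tending to 1.

*Proof.* Let $z$ be uniform on the sphere $\{|z|=1\}\subset\mathbb R^N$, and let $g$ be a standard Gaussian vector, coupled so that $|z-g|\to0$. Then

$$|f(z)-f(g)|\to0\qquad\text{whenever }\|f\|_{\mathcal N}<\infty. \tag{B.1}$$

This is clear for Lipschitz $f$. For $N\ge3$, a coordinate of $z$ has density

$$c_N(1-t^2/N)^{(N-3)/2}\le c_Ne^{3/2}e^{-t^2/2}\qquad(t^2<N),$$

with $c_N$ bounded. Hence $\mathbb E|f(z)-\psi(z)|^2\le C\|f-\psi\|_{\mathcal N}^2$ for an absolute constant $C$, and likewise for $g$. Approximating $f$ by Lipschitz functions $\psi$ proves (B.1).

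Below, $g$ and $g'$ are standard Gaussian vectors in $\mathbb R^{N_l}$, independent of each other and of the layers before $l$.

(a) Put $\rho_l=F_l(\langle x_\alpha,x_\beta\rangle)$. The induction hypothesis is that $\phi_l(z^{(l-1)}(x_\alpha))$ and $\phi_l(z^{(l-1)}(x_\beta))$ have squared norms tending to $\|\phi_l\|_{\mathcal N}^2$ and inner product tending to $\sum_k\hat\phi_{l,k}^2\rho_{l-1}^k$. It holds for $l=1$.

Conditioning on the earlier layers, we can write

$$y^{(l)}(x_\alpha)=\lambda_\alpha g,\qquad y^{(l)}(x_\beta)=\lambda_\beta\big(\theta g+\sqrt{1-\theta^2}\,g'\big).$$

The scalars depend only on those layers. By the hypothesis, $\lambda_\alpha$ and $\lambda_\beta$ have a positive limit and $\theta\to\rho_l$. So, outside an event of vanishing probability, $z^{(l)}(x_\alpha)$ and $z^{(l)}(x_\beta)$ are the normalizations of $g$ and $\theta g+\sqrt{1-\theta^2}\,g'$. These normalizations are uniform on the sphere, and lie within $o(1)$ of $g$ and $\rho_lg+\sqrt{1-\rho_l^2}\,g'$ respectively.

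Standard Gaussians $X,X'$ of correlation $\rho$ satisfy $\mathbb E[h_j(X)h_k(X')]=\mathbf 1_{j=k}\,\rho^k$ (O'Donnell, 2014, Chapter 11). Thus (B.1) and the law of large numbers give (2.3) at layer $l$, and the hypothesis for $l+1$.

For Lipschitz activations no approximation is needed, and the argument involves only finitely many averages of i.i.d. sub-exponential variables. Their deviation probabilities are exponentially small in the width, so the Borel–Cantelli lemma gives almost sure convergence.

(b) With probability tending to 1, no $y^{(l)}(x)$ vanishes. On that event the coordinates of $z^{(l)}(x)$ almost surely avoid the null set where $\phi_{l+1}$ is not differentiable, so the chain rule applies.

Let a dot denote the derivative at $x$ along $v$, and put $\xi=\phi_l(z^{(l-1)})$. By (a), $|\xi|^2\to\|\phi_l\|_{\mathcal N}^2$. The induction hypothesis, true for $l=1$, is

$$\langle\xi,\dot\xi\rangle\to0,\qquad|\dot\xi|^2\to\|\phi_l'\|_{\mathcal N}^2\,F_{l-1}'(1).$$

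Conditioning as before, write $y^{(l)}=\lambda g$ and $\dot y^{(l)}=\mu g+\nu g'$, where $\lambda,\nu\ge0$ and

$$\lambda^2=\sigma_{(l),b}^2+\sigma_{(l),w}^2|\xi|^2,\qquad\lambda\mu=\sigma_{(l),w}^2\langle\xi,\dot\xi\rangle,\qquad\mu^2+\nu^2=\sigma_{(l),w}^2|\dot\xi|^2.$$

Then $\nu^2/\lambda^2\to P_l'(1)F_{l-1}'(1)=F_l'(1)$. Differentiating the normalization gives, for $z=z^{(l)}=g/|g|$,

$$\dot z=\frac{\nu}{\lambda|g|}\big(g'-\langle g',z\rangle z\big).$$

The scalar $\langle g',z\rangle$ is centred with variance $1/N_l$, and $\max_i|z_i|/\sqrt{N_l}\to0$. So the subtracted vector tends to zero uniformly in its coordinates. In particular $|\dot z|^2\to F_l'(1)$.

For $l<L$, put $\phi=\phi_{l+1}$ and multiply vectors coordinatewise. Given $g$, the expectation of $|(\phi'(z)-\phi'(g))\,g'|^2$ is $|\phi'(z)-\phi'(g)|^2$, which tends to 0 by (B.1). Therefore

$$|\phi(z)-\phi(g)|\to0,\qquad\big|\phi'(z)\,\dot z-\sqrt{F_l'(1)}\,\phi'(g)\,g'\big|\to0.$$

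The law of large numbers now gives the hypothesis for $l+1$. $\square$
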